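# How Far from Closed Form Are Maximum Likelihood Estimates in Recursive Linear Models with Correlated Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Residual Iterative Conditional Fitting (RICF) algorithm of Drton, Eichler and Richardson fits normal linear models given by bow-free acyclic path diagrams. It was introduced with the claim that it finds estimates in closed form whenever this is possible. We determine how far exact formulas can be taken in these models. A formula has to hold on some open set of data, and may use arithmetic, radicals, exponentials, logarithms and roots of auxiliary polynomials. We construct seemingly unrelated regressions with $p$ variables for which every formula for the maximum likelihood estimate needs an auxiliary polynomial of degree $2^{\Omega(p^2)}$. Their likelihood functions can also have $2^{\Omega(p^2)}$ nondegenerate local maxima. Both bounds are optimal among bow-free acyclic models, up to the constant in the exponent. We also characterize graphically the bow-free acyclic diagrams for which no auxiliary polynomial is needed. For these, one pass of a truncated form of RICF gives the estimate for almost all data. Every other such diagram needs degree at least five.

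## 1 Introduction

A path diagram represents a system of linear equations with normal errors. Directed edges correspond to coefficients and bi-directed edges to error covariances. A diagram with no directed cycle and at most one edge between any two vertices is a *bow-free acyclic path diagram* (BAP). Drton, Eichler and Richardson (2009) fit BAP models by RICF, an iteration of least squares regressions. They note that a vertex without bi-directed edges needs only one regression. In particular, RICF returns the classical rational maximum likelihood estimate (MLE) for a directed acyclic graph (DAG). This paper asks how much of the remaining iteration could be replaced by exact formulas.

### 1.1 A Motivating Example

The two-phase trial discussed by Drton et al. (2009, §1.1) has treatments $1,3$ and responses $2,4$. Its diagram has the edges
$$1\to2\to3\to4,\qquad 1\to3,\qquad 1\to4,\qquad 2\leftrightarrow4 .$$
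Despite the correlated errors, the MLE is a rational function of the data. The hypothesis of no direct effect of the first treatment removes the edge $1\to4$. The equations for $2$ and $4$ then form a pair of seemingly unrelated regressions, whose likelihood equations reduce to a quintic (Drton and Richardson, 2004).

A quintic is a mild obstacle. One might hope that every BAP model can be fitted by a sequence of regressions and equations of moderate degree. We show that this hope fails as badly as it can.

### 1.2 Earlier Work on Exact Solutions

Drton and Richardson (2008) observe that a bi-directed graph that is Markov equivalent to a DAG has a rational MLE, whereas the bi-directed four-chain leads to an unsolvable quintic. Drton (2006) computes the degrees of the likelihood ideals of several small seemingly unrelated regressions. Améndola et al. (2023) characterize Gaussian models with rational MLE by a differential equation.

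A large number of solutions does not by itself exclude a simple formula, since $n$ square roots already produce $2^n$ solutions. The relevant invariant is the Galois group. Its use for bounding the degrees of auxiliary equations is classical and is developed systematically by Duff (2025).

### 1.3 New Contribution

Our main result, Theorem 6, shows that the degree needed for BAP models with $p$ variables is $2^{\Theta(p^2)}$ in the worst case. The lower bound holds for seemingly unrelated regressions, which are everywhere identifiable and have regular asymptotics. The proof makes their likelihood equations imitate a bilinear matrix equation. It then combines a degeneration of matrix multiplication due to Strassen (1987) with the uniform position lemma for curves.

Our second result, Theorem 11, decides for every BAP whether a closed form exists. It covers diagrams that are not ancestral or not everywhere identifiable. Section 2 provides the tools for both results, which are proved in Sections 3 and 4.

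## 2 Likelihood Equations and Their Galois Groups

### 2.1 Bow-free Models

Let $G$ be a BAP with vertex set $V$ of size $p$. Write $\mathrm{pa}(i)=\{j: j\to i\}$ for the parents and $\mathrm{sp}(i)=\{j:j\leftrightarrow i\}$ for the spouses of $i$. The parameter is $\theta=(B,\Omega)$. Here $\beta_{ij}=0$ unless $j\in\mathrm{pa}(i)$, and $\Omega$ is positive definite with $\omega_{ij}=0$ unless $j=i$ or $j\in\mathrm{sp}(i)$. There are $d\le p(p+1)/2$ free entries. The model $\mathbf P(G)$ consists of the covariance matrices
$$\Sigma=\Phi(\theta)=(I-B)^{-1}\Omega(I-B)^{-t}.$$

We scale the data matrix $Y$, with rows $y_i$, so that the empirical covariance matrix is $S=YY^t$. The MLE minimizes
$$F=\log\det\Sigma+\mathrm{tr}(\Sigma^{-1}S)=\log\det\Omega+\mathrm{tr}(\Omega^{-1}\varepsilon\varepsilon^t),\qquad \varepsilon=(I-B)Y. \tag{2.1}$$
The likelihood equations $\nabla F=0$ are rational, so they make sense over any field containing $\mathbb C$. We write $\|x\|^2=xx^t$ in all cases.

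Suppose $b$ has no children, and let $H$ be the subgraph induced by $V\setminus\{b\}$. The decomposition behind RICF (Drton et al., 2009, §4.1) is
$$F=F_H+\log\tau+\frac1\tau\Big\|y_b-\sum_{j\in\mathrm{pa}(b)}\beta_{bj}y_j-\sum_{s\in\mathrm{sp}(b)}\omega_{bs}Z_s\Big\|^2. \tag{2.2}$$
Here $F_H$ is the criterion for $H$, $\tau$ is the conditional variance of the error of $b$ given the other errors, and $Z=\Omega_{-b,-b}^{-1}\varepsilon_{-b}$ holds the *pseudo-variables*.

As in Brito and Pearl (2002), the absence of bows gives
$$[(I-B)\Sigma]_{\mathrm{pa}(i),\mathrm{pa}(i)}\,B_{i,\mathrm{pa}(i)}^t=[(I-B)\Sigma]_{\mathrm{pa}(i),i}. \tag{2.3}$$
Solving these systems in topological order defines a rational left inverse of $\Phi$. They are nonsingular when $B=0$ and $\Omega$ is positive definite. At such points the Jacobian of $\Phi$ therefore has rank $d$.

### 2.2 Branches and Formulas

A solution of the likelihood equations is *nondegenerate* if the Hessian of $F$ is nonsingular there. A *branch* is an analytic germ $S\mapsto\theta(S)$ of nondegenerate solutions at which $\Phi$ has rank $d$.

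**Lemma 1.** *Let $G$ be a BAP.*

*(i) For $S$ near $I$, the MLE exists, is unique, and is a branch $\hat\theta$.*

*(ii) Let $S$ have indeterminate entries. Every solution in an extension of $\mathbb C(S)$ at which $\Phi$ has rank $d$ is algebraic over $\mathbb C(S)$ and conjugate to $\hat\theta$.*

*(iii) For every $S$ there are at most $2^{2p^2+p}$ nondegenerate solutions. The same bound holds for the degree of $\mathbb C(S)(\hat\theta)$ over $\mathbb C(S)$.*

*Proof.* (i) As $S\to I$, the set of positive definite matrices that fit at least as well as $I$ shrinks to $\{I\}$. By (2.3), its preimage under $\Phi$ shrinks to $(0,I)$. For $S=I$ the Hessian at this point is positive definite, so the implicit function theorem applies.

(ii) The likelihood equations can be written as $\mathrm{tr}[\partial_j(\Sigma^{-1})(S-\Sigma)]=0$ for $j=1,\dots,d$. Where $\Phi$ has rank $d$, these are $d$ independent affine conditions on $S$. The pairs $(\theta,S)$ satisfying them form an affine bundle over an open subset of $\mathbb C^d$. This is an irreducible variety of dimension $p(p+1)/2$. A solution with indeterminate $S$ is a generic point of it.

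(iii) Introduce a $p\times p$ matrix $K$ with $K\Omega=I$. This gives $p^2$ quadratic equations, and the $d$ likelihood equations become polynomials of degree at most four in $(B,K)$. Bézout's theorem bounds the number of isolated solutions by $2^{p^2}4^d$. ∎

**Definition 2.** A *formula of order $r$* for a branch $\theta$ is a tower $\mathbb C(S)=K_0\subset\dots\subset K_n$ of fields of meromorphic germs such that $K_n$ contains the entries of $\theta$. Each step adjoins a radical, an exponential, a logarithm, or a root of a polynomial of degree at most $r$. The *order* $\mathrm{ord}(G)$ is the least $r$ for which some branch has such a formula. A *closed form* is a formula of order one.

The length of a formula is unrestricted. For a vector $x$ that is algebraic over a field $K$, let $\mathrm{Gal}(x/K)$ be the Galois group of the normal closure of $K(x)$. Put $\Gamma(G)=\mathrm{Gal}(\hat\theta/\mathbb C(S))$. By Lemma 1(ii), every branch gives the same group. A group *involves* another if the latter is a quotient of one of its subgroups. We write $\mathfrak S_N$ and $\mathfrak A_N$ for the symmetric and alternating groups. The next lemma is a version of the classical argument of Abel and Liouville.

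**Lemma 3.** *If $\Gamma(G)$ involves $\mathfrak A_N$ with $N\ge5$, then $\mathrm{ord}(G)\ge N$.*

*Proof.* Consider a formula of order $r<N$. Each $K_j$ is closed under differentiation. If $t=e^u$ is algebraic of degree $n$ over $K_j$, then $t^n$ is a constant multiple of the norm of $t$, so $t$ is a radical. If $t=\log u$ is algebraic of degree $n$, then $nt$ differs from the trace of $t$ by a constant, so $t\in K_j$.

Call a finite group *small* if it does not involve $\mathfrak A_N$. Since $\mathfrak A_N$ is simple, small groups are closed under subgroups, quotients and extensions. Let $O$ be the least normal subgroup of $\Gamma(G)$ with small quotient. Then $O$ has no nontrivial small quotient.

Let $L$ be the normal closure of $K_0(\theta)$, and let $\Gamma_j=\mathrm{Gal}(LK_j/K_j)\le\Gamma(G)$. A transcendental step leaves $\Gamma_j$ unchanged. The normal closure of any other step has a small Galois group, so $\Gamma_{j+1}$ contains a normal subgroup of $\Gamma_j$ with small quotient. By induction, $O\le\Gamma_n$. Thus $O$ fixes $\theta$ and, being normal, all its conjugates. Hence $O$ is trivial and $\Gamma(G)$ is small, a contradiction. ∎

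### 2.3 Specializing the Data

We will find groups involved in $\Gamma(G)$ by letting the data degenerate. Let $\mathbb K\supseteq\mathbb C$ be a field and $\delta$ an indeterminate. Let $\eta$ be coordinates related to $\theta$ by a birational map over $\mathbb K(\delta)$. Call a point *admissible* if the map $\eta\mapsto\Sigma$ is defined there, has rank $d$, and gives an invertible matrix.

**Lemma 4.** *Let $S^*$ be a symmetric matrix over $\mathbb K(\delta)$. Let $\eta^*\in\overline{\mathbb K}((\delta))^d$ be an admissible nondegenerate critical point of $F$ for the data $S^*$. If a subvector $x(\delta)$ of $\eta^*$ consists of power series, then $\Gamma(G)$ involves $\mathrm{Gal}(x(0)/\mathbb K)$.*

*Proof.* We use the following fact twice. If $K$ has characteristic zero and a vector $f$ over $\overline K[[z_1,\dots,z_n]]$ is algebraic over $K(z)$, then
$$\mathrm{Gal}(f/K(z))\ \text{ involves }\ \mathrm{Gal}(f(0)/K). \tag{2.4}$$
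Indeed, the lexicographically least exponent defines a valuation for which $K(z)$ has residue field $K$ and $f$ has residue $f(0)$. Extend it to the normal closure of $K(z)(f)$. The residue extension is Galois, and its group is a quotient of the decomposition group (Zariski and Samuel, 1960, Ch. VI, §12).

Put $K=\mathbb K(\delta)$. Being nondegenerate, $\eta^*$ is algebraic over $K$. The formal implicit function theorem extends it to a solution $\eta(S)$ in power series in $S-S^*$. As in Lemma 1(ii), the equations have rank $d$ in $S$, and hence so does $\partial\eta/\partial S$. The entries of $\eta(S)$ are therefore algebraically independent over $\overline K$. The birational map consequently takes $\eta(S)$ to a solution at which $\Phi$ has rank $d$. By Lemma 1(ii), $\mathrm{Gal}(\eta(S)/K(S))$ is a subgroup of $\Gamma(G)$. Now apply (2.4), first at $S=S^*$ and then at $\delta=0$. ∎

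A *district* is a connected component of the bi-directed part of a diagram. Write $G_A$ for the subgraph induced by $A$.

**Lemma 5.** *The group $\Gamma(G)$ involves $\Gamma(G_A)$ for every $A\subseteq V$. It also involves $\Gamma(G')$ if $G'$ is obtained by deleting all edges that have no arrowhead in a given district $D$.*

*Proof.* For the first claim, apply Lemma 4 with $\mathbb K=\mathbb C(S_{A,A})$ and $S^*=S_{A,A}\oplus I$. Extend the MLE for $G_A$ by unit variances and zeros. This point is critical, because $\Sigma^{-1}-\Sigma^{-1}S^*\Sigma^{-1}$ is supported on $A\times A$ and the new parameters do not change $\Sigma_{A,A}$ to first order. It is admissible and nondegenerate because it is so at $S_{A,A}=I$.

For the second claim, note that (2.1) is a sum over districts with separate parameters; compare Tian (2005). The estimates belonging to $D$ are the same in $G$ and $G'$. The remaining estimates in $G'$ are diagonal entries of $S$. ∎

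## 3 Seemingly Unrelated Regressions

A *SUR diagram* has two kinds of vertices, covariates and responses. Any two responses are joined by a bi-directed edge, and every other edge points from a covariate to a response. For such a diagram every complex $\theta$ with $\det\Omega\ne0$ is admissible, because $B$ is recovered by regressing the responses on the covariates.

**Theorem 6.** *(i) For every odd $m\ge3$ there is a SUR diagram $G$ with $14m+3$ vertices such that $\Gamma(G)$ involves $\mathfrak S_N$ for some $N\ge2^{3m^2/4}$. In particular, $\mathrm{ord}(G)\ge 2^{3m^2/4}$.*

*(ii) For all $S$ in a nonempty open set of positive definite matrices, the likelihood function of this diagram has at least $2^{3m^2/4}$ nondegenerate local maxima.*

*(iii) With the maximum taken over all BAPs on $p$ vertices,*
$$2^{(3/784-o(1))p^2}\ \le\ \max_G\ \mathrm{ord}(G)\ \le\ 2^{2p^2+p}.$$
*The same bounds hold for the largest possible number of nondegenerate local maxima.*

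### 3.1 Regressions that Solve a Matrix Equation

Let $X$ and $T$ be unknown matrices of sizes $n_1\times n_3$ and $n_2\times n_4$, each with a prescribed pattern of zeros. For constant matrices $A_0,\dots,A_3$ over $\mathbb K$ and a set $M$ of positions, consider the system
$$R(X,T)_{ij}=0\quad\text{for }(i,j)\in M,\qquad R(X,T)=A_0+A_1X+TA_2+TA_3X. \tag{3.1}$$
Assume that there are as many equations as unknowns. A solution is *simple* if the Jacobian is nonsingular there.

**Proposition 7.** *There is a SUR diagram $G$ with $n_1+n_2+n_3+n_4$ vertices, depending only on $M$ and the zero patterns, with the following properties.*

*(i) For every simple solution of (3.1) over $\overline{\mathbb K}$, the group $\Gamma(G)$ involves $\mathrm{Gal}((X,T)/\mathbb K)$.*

*(ii) If the $A_l$ are real and (3.1) has $n$ simple real solutions, then the likelihood function has at least $n$ nondegenerate local maxima on a nonempty open set of positive definite $S$.*

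*Proof.* Take four groups of variables, of sizes $n_1,\dots,n_4$. Groups 1 and 2 are the responses. Regress group 1 on group 3 with coefficient matrix $X$. Regress group 2 on group 4 with coefficient matrix $T$, and on group 3 with coefficient matrix $\delta^{-1}J$, where $J$ is zero on $M$ and free elsewhere.

Split the identity matrix into row blocks $E_1,\dots,E_4$ and choose the data
$$\begin{aligned}
Y_1&=E_1,& Y_2&=E_2+\delta A_0E_3-\delta^{-1}A_1E_1,\\
Y_3&=-\delta^2E_3,& Y_4&=\delta^2E_4-\delta A_2E_3+\delta^{-1}A_3E_1 .
\end{aligned}$$
The residuals of the two groups of responses satisfy
$$\varepsilon_1=E_1+\delta^2XE_3,\qquad \varepsilon_2+\delta^{-1}(A_1+TA_3)\varepsilon_1=E_2+\delta(R+J)E_3-\delta^2TE_4 .$$
This row operation does not change the determinant $\Delta$ of their Gram matrix. Hence $\Delta$ is a polynomial in $(\delta,X,T,J)$, and
$$\Delta=1+\delta^2\,\mathrm{tr}\big[(R+J)(R+J)^t\big]+O(\delta^4). \tag{3.2}$$

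The likelihood equations for $\Omega$ equate its response block with this Gram matrix and each covariate variance with $s_{ii}$, which is nonzero. The Hessian in $\Omega$ is nonsingular there. Eliminating $\Omega$ leaves $\log\Delta$ plus a constant.

A simple solution of (3.1) extends uniquely to a simple zero of the square system $R+J=0$. If $\mathcal J$ is the Jacobian of that system, the trace in (3.2) has a critical point there with nonsingular Hessian $2\mathcal J^t\mathcal J$. The formal implicit function theorem, applied to $(\Delta-1)/\delta^2$, continues it to a nondegenerate critical point in power series in $\delta$. Lemma 4 gives (i).

In the real case $2\mathcal J^t\mathcal J$ is positive definite. For small real $\delta\neq0$ we obtain $n$ nondegenerate local minima of $\Delta$. The data matrix is invertible, and the minima persist under small changes of $S$. ∎

### 3.2 A Matrix Equation with a Large Symmetric Group

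Let $m=2g+1$, and index $m\times m$ matrices by $\{-g,\dots,g\}$. There are $\nu=(3m^2+1)/4$ index triples $(i,k,j)$ with $i+k+j=0$, and any two entries of a triple determine the third. Let $T_1,T_2$ be unknown matrices supported on the positions $(i,k)$ of these triples. Let $X_1,X_2$ be supported on the positions $(k,j)$, and let $\Pi$ extract the entries in the positions $(i,j)$.

For $q>0$, define full matrices $C_{ik}=q^{i^2+2ik}$ and $C'_{kj}=q^{k^2+2kj}$. These weights are those of Strassen (1987). Define $\varphi:\mathbb C^{4\nu}\to\mathbb C^{4\nu}$ by its four components
$$\varphi_{11}=\Pi(T_1X_1),\qquad \varphi_{ab}=\Pi(T_aC'-CX_b)\quad\text{for }(a,b)=(1,2),(2,1),(2,2).$$

**Lemma 8.** *For small $q>0$, some real value of $\varphi$ has at least $2^\nu$ simple real preimages, and the linear map $T_a\mapsto\Pi(T_aC')$ is invertible.*

*Proof.* For each triple write $(T_a)_{ik}=C_{ik}t_a$ and $(X_b)_{kj}=C'_{kj}x_b$, with four new unknowns per triple. Multiply the $(i,j)$ entry of each component by $q^{j^2+2ij}$. Since
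$$C_{il}\,C'_{lj}\,q^{j^2+2ij}=q^{(i+l+j)^2},$$
the resulting map is polynomial in $q$, and only the term $l=k$ survives at $q=0$. The limit consists of $\nu$ separate copies of
$$(t_1x_1,\ t_1-x_2,\ t_2-x_1,\ t_2-x_2).$$
Each copy takes the value $(1,0,0,0)$ at the two simple points $\pm(1,1,1,1)$. Both claims now follow by perturbation. ∎

*Proof of Theorem 6.* Fix $q$ as in Lemma 8. Then $\varphi$ is dominant, and a general value has at least $2^\nu$ preimages, all simple. We use two standard theorems.

* *Bertini's theorem* (Lazarsfeld, 2004, Thm. 3.3.1). Under a dominant polynomial map $\mathbb C^n\to\mathbb C^n$, the preimage of a general line is irreducible.
* *The uniform position lemma* (Arbarello et al., 1985, Ch. III, §1). The monodromy group of a general hyperplane section of an irreducible complex projective curve of degree $N$ is $\mathfrak S_N$. This group is also the Galois group of the section over the function field of the space of hyperplanes (Harris, 1979).

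For general $W,W'\in\mathbb C^{4\nu}$, the equations
$$\varphi(T_1,T_2,X_1,X_2)=W+sW'$$
thus define an irreducible curve $\mathcal C\subset\mathbb C^{4\nu+1}$. Its intersection with $\{s=0\}$ shows that its degree $N$ is at least $2^\nu$. It also shows that the equations have a Jacobian of full rank at all but finitely many points of $\mathcal C$.

By the last claim of Lemma 8, $T_1$ and $T_2$ are affine functions of $(X_2,s)$ on $\mathcal C$. So, for indeterminate $u_0$ and $m\times m$ matrices $U_1,U_2$, the equation
$$s=u_0+\mathrm{tr}(U_1X_1)+\mathrm{tr}(U_2X_2) \tag{3.3}$$
defines a generic hyperplane in the span of $\mathcal C$. Together with the equations of $\mathcal C$, it forms a square system with $N$ simple solutions and Galois group $\mathfrak S_N$ over $\mathbb K=\mathbb C(u_0,U_1,U_2)$.

It remains to bring this system into the form (3.1) with matrices of size $O(m)$. Introduce unknown diagonal $m\times m$ matrices $D_1,\dots,D_4$ and an unknown column $w$ of length $m$. Put
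$$T=\begin{pmatrix}(T_1\ \,D_1)&0&0\\0&(T_2\ \,D_2)&0\\0&0&(D_3\ \,D_4)\\0&0&0\end{pmatrix},\qquad X=\begin{pmatrix}X_1&0&0\\0&X_2&0\\0&0&\binom{s}{w}\end{pmatrix},$$
where the last block row of $T$ has height one. Write $T^{(a)}$ and $X^{(b)}$ for the diagonal blocks, with $T^{(4)}=0$. Block $(a,b)$ of $R(X,T)$ has the form
$$A_0^{ab}+A_1^{ab}X^{(b)}+T^{(a)}A_2^{ab}+T^{(a)}A_3^{ab}X^{(b)},$$
and the constants can be chosen separately for each block. View the components $W_{ab},W'_{ab}$ as matrices, and let $\mathbf 1$ be the column of ones. A suitable choice of the constants and of $M$ gives the following equations.

| Block | Equations |
|---|---|
| $(a,b)$ with $a,b\le2$ | $\varphi_{ab}=\Pi(W_{ab}+D_aW'_{ab})$ |
| $(a,3)$ with $a\le2$ | $D_a\mathbf 1=\mathbf 1s$ |
| $(3,b)$ with $b\le2$ | $\mathrm{diag}(D_{2+b}-U_bX_b)=0$ |
| $(3,3)$ | $(D_3+D_4)\mathbf 1=w$ |
| $(4,3)$ | $s=u_0+\mathbf 1^tw$ |

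The three middle lines express the $5m$ new unknowns in terms of the old ones. Substituting them leaves exactly the equations of $\mathcal C$ and (3.3). Thus the system is square, its solutions are simple, and its Galois group is $\mathfrak S_N$. The sizes are
$$n_1=n_2=3m+1,\qquad n_3=2m+1,\qquad n_4=6m,$$
with sum $14m+3$. Proposition 7(i) and Lemma 3 prove (i).

For (ii), set $W'$, $U_1$, $U_2$ and $u_0$ to zero, let $W$ be the real value from Lemma 8, and apply Proposition 7(ii).

The lower bounds in (iii) follow by adding isolated vertices. The upper bounds follow from Lemma 1(iii), since $\hat\theta$ is rational in $S$ and one primitive element of $\mathbb C(S)(\hat\theta)$. ∎

**Remark 9.** The lower bound on the order also applies to the maximized log-likelihood, and hence to the deviance. The gradient of $F(\hat\theta(S);S)$ with respect to $S$ is $\hat\Sigma^{-1}$, and the fields in Definition 2 are closed under differentiation. By (2.3), a formula for the maximum yields one of the same order for $\hat\theta$.

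## 4 Diagrams with Estimates in Closed Form

### 4.1 A Graphical Criterion

Let $\mathrm{bd}(i)=\{i\}\cup\mathrm{pa}(i)\cup\mathrm{sp}(i)$, and let $\mathrm{bd}(D)=\bigcup_{i\in D}\mathrm{bd}(i)$.

**Definition 10.** An *apex* of a district $D$ is a vertex $h\in D$ with $\mathrm{bd}(h)=\mathrm{bd}(D)$. A BAP is *reducible* if every district of every induced subgraph has an apex in that subgraph.

A reducible BAP has a childless apex, namely the last apex $h$ in a topological order. Indeed, a child of $h$ would lie in another district, and the apex of that district would then be a child of $h$ as well. Deleting childless apexes repeatedly gives a topological order $1,\dots,p$ in which each $i$ is an apex in $G_{\{1,\dots,i\}}$. Conversely, given such an order, the last vertex of any district of any induced subgraph is an apex. So greedy deletion decides reducibility in polynomial time.

The *truncated RICF pass* visits the vertices once in this order. At vertex $i$ it performs the regression in (2.2) for $G_{\{1,\dots,i\}}$, ignoring later spouses.

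**Theorem 11.** *For a BAP $G$, the following are equivalent.*

*(i) $G$ is reducible.*

*(ii) $\mathbf P(G)$ is a dense subset of $\mathbf P(G^*)$ for some DAG $G^*$.*

*(iii) For almost all positive definite $S$, the MLE exists and is given by a fixed rational function of $S$.*

*(iv) Some branch has a closed form.*

*If these conditions hold, the truncated RICF pass computes the MLE for almost all $S$. If they fail, $\Gamma(G)$ involves $\mathfrak A_5$ and $\mathrm{ord}(G)\ge5$.*

The implication from (i) to (ii) is essentially the ordered local Markov property of Richardson (2003); compare the mb-shielded graphs of Bhattacharya, Nabi and Shpitser (2022). The substance of the theorem is its last sentence. First we show that the truncation matters.

**Example 12.** The bi-directed triangle is reducible, with $\hat\Sigma=S$. Suppose that $S$ and $S^{-1}$ have no zero entries, and start ordinary RICF at a diagonal matrix. The step at $i$ replaces the conditional distribution of variable $i$ by the empirical one. It keeps the block $(\Sigma-S)_{-i,-i}$ and makes each other $2\times2$ principal block of $\Sigma-S$ congruent to it. The congruences are invertible because the empirical regression coefficients are nonzero. No such block ever vanishes, so ordinary RICF does not reach the MLE in finitely many steps.

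### 4.2 Minimal Obstructions

Call a BAP *critical* if it has a district $D$ without an apex, $V=\mathrm{bd}(D)$, no edge has an arrowhead outside $D$, and all proper induced subgraphs are reducible. Suppose $G$ is not reducible. Take a minimal induced subgraph with a district $D$ that has no apex, and delete the edges without an arrowhead in $D$. The result is critical, and $\Gamma(G)$ involves its group by Lemma 5.

Write $i\;{*}\!\!\to j$ for an edge that is either $i\to j$ or $i\leftrightarrow j$. A BAP is *of path type* if its vertices form a path
$$a\;{*}\!\!\to v_1\leftrightarrow\dots\leftrightarrow v_k\leftrightarrow b,\qquad k\ge2,$$
with the following properties:

* there are no bi-directed edges outside the path;
* $b$ is childless and $\mathrm{pa}(b)=\{v_1,\dots,v_{k-1}\}$;
* $V\setminus\{b\}\subseteq\mathrm{bd}(h)$, where either $h=a$, or $h=v_1$ and $k\ge3$.

**Lemma 13.** *A critical BAP is of path type, or is the bi-directed four-cycle, or consists of a path $1\;{*}\!\!\to2\leftrightarrow3\leftarrow\!\!{*}\;4$ and one of the following sets of further edges:*
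$$\emptyset,\qquad\{1\to4\},\qquad\{2\to4\},\qquad\{2\to4,\ 4\to1\}.$$

The proof is in the Appendix.

### 4.3 A Common Quintic

In each critical diagram there are data for which the regressors in (2.2) react strongly to small changes in the other parameters. This always produces the same quintic. From here on, $O(\delta^j)$ means $\delta^j$ times a rational function whose denominator is a nonzero constant at $\delta=0$.

**Lemma 14.** *Let $b$ be childless with $n$ neighbours, and let $H=G_{V\setminus\{b\}}$. Take real data $y_i(\delta)$, $i\ne b$, that are polynomial in $\delta$ and linearly independent over $\mathbb R(\delta)$. Take birational coordinates $\xi$ for $H$ over $\mathbb R(\delta)$ in which all power series points are admissible. Suppose that:*

*(a) $\nabla_\xi F_H=\delta^{2\mu}(\nabla Q(\xi)+O(\delta))$ for an integer $\mu\ge1$ and a strictly convex quadratic $Q$;*

*(b) the span of the $n$ regressors in (2.2) has a basis*
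$$w_j=w_j^0+O(\delta)\quad(j<n),\qquad z=z^0+\lambda(\xi)z^1+O(\delta),$$
*where $\lambda$ is a nonzero linear form and $w_1^0,\dots,w_{n-1}^0,z^0,z^1$ are constant and linearly independent.*

*Then $\Gamma(G)$ involves $\mathfrak A_5$.*

*Proof.* Project $z^0$ and $z^1$ onto the orthogonal complement of the $w_j^0$. In a suitable orthonormal basis $f_0,f_1$ of the resulting plane, the projection of $z^0+\lambda(\xi)z^1$ is a constant multiple of $f_0+xf_1$. Here $x$ is a nonconstant affine function of $\xi$. The minimum of $Q$ for given $x$ is $\kappa^2(x-x_0)^2$ plus a constant, with $\kappa>0$.

Let $\mathbb K=\mathbb C(\gamma_0,\gamma_1)$ and $\gamma=\kappa(\gamma_0f_0+\gamma_1f_1)$. Put $y_b=e_*+\delta^\mu\gamma$, where $e_*$ is a unit vector in a new orthogonal direction. Write the fitted value in (2.2) as $\delta^\mu(\sum_j c_jw_j+tz)$. Then $(\xi,c,t,\tau)$ are birational coordinates for $G$, and power series points with $\tau\neq0$ are admissible.

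Divide the likelihood equations for $(\xi,c,t)$ by $\delta^{2\mu}$. At $\delta=0$, the equation for $\tau$ has the simple solution $\tau=1$. The others describe the critical points of
$$Q(\xi)+\Big\|\gamma-\sum_jc_jw_j^0-t\big(z^0+\lambda(\xi)z^1\big)\Big\|^2.$$
Eliminate $c$, and then the directions of $\xi$ that keep $x$ fixed. Both steps are nondegenerate quadratic problems. After rescaling $t$, we are left with
$$(x-x_0)^2+(\gamma_0-t)^2+(\gamma_1-tx)^2 .$$
Eliminating $t=(\gamma_0+\gamma_1x)/(1+x^2)$ gives a function of $x$ with derivative $2P(x)/(1+x^2)^2$, where
$$P(x)=(x-x_0)(1+x^2)^2-u(1-x^2)-vx,\qquad u=\gamma_0\gamma_1,\quad v=\gamma_1^2-\gamma_0^2.$$

The polynomial $P$ has degree one in $(u,v)$ with coprime coefficients, so it is irreducible over $\mathbb C(u,v)$. Its Newton polygon at $u=\infty$ has an edge of length three and slope $1/3$. The order of its Galois group is therefore divisible by 15, and the group contains $\mathfrak A_5$. It still does so over $\mathbb K$, because $[\mathbb K:\mathbb C(u,v)]\le4$ and $\mathfrak A_5$ has no proper subgroup of index at most four.

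The roots of $P$ are simple and satisfy $1+x^2\ne0$. Each therefore continues to a nondegenerate power series solution, and Lemma 4 applies. ∎

**Lemma 15.** *Every critical BAP satisfies the hypotheses of Lemma 14.*

The data are constructed in the Appendix.

*Proof of Theorem 11.* Assume (i), and order the vertices as in §4.1. By (2.2), the regression of variable $i$ on its predecessors uses its parents and the pseudo-variables of its earlier spouses. These involve only variables in the boundary of the district of $i$ in $G_{\{1,\dots,i\}}$, all of which are adjacent to $i$. Hence $\mathbf P(G)\subseteq\mathbf P(G^*)$, where $G^*$ directs every edge according to the order.

Both models have irreducible Zariski closures of dimension $d$, so the closures agree. It follows that $\mathbf P(G)$ contains every matrix in $\mathbf P(G^*)$ for which the systems (2.3) are nonsingular. This proves (ii).

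Under (ii) the closures again agree. The MLE for $G^*$ is a rational map onto $\mathbf P(G^*)$, so for almost all $S$ it has a unique preimage under $\Phi$, given by (2.3). This proves (iii), which implies (iv). In the reducible case, the same argument applies to each $G_{\{1,\dots,i\}}$, and the DAG estimates are compatible under marginalization. By (2.2), the truncated pass computes them successively.

If (i) fails, Lemmas 5, 14 and 15 show that $\Gamma(G)$ involves $\mathfrak A_5$. By Lemma 3, $\mathrm{ord}(G)\ge5$ and (iv) fails. ∎

## 5 Discussion

Theorem 11 shows how the claim of a closed form whenever possible can be made true for the full parameter vector. One truncated pass suffices, and radicals or elementary functions add no further BAP model. Bow-freeness is needed here. The instrumental variable model with two instruments contains a bow and is fitted with a square root (Anderson and Rubin, 1949).

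Theorem 6 shows that auxiliary equations of degree $2^{o(p^2)}$ cannot cover even the seemingly unrelated regressions. Although its proof uses nearly collinear data, the conclusion about formulas holds on arbitrarily small neighbourhoods of $S=I$, where the MLE is unique and well conditioned. The result concerns exact solutions and does not bound the cost of numerical approximation. We have not tried to optimize the constant $3/784$.

## Appendix: Proofs

*Proof of Lemma 13.* With at most three vertices every district has an apex.

Suppose $p=4$. If $|D|=2$, the diagram is $1\to2\leftrightarrow3\leftarrow4$. If $|D|=3$, some vertex $3\in D$ is a spouse of the other two. It is not a child of the outside vertex $1$, so we have $1\to2\leftrightarrow3\leftrightarrow4$, and $4\notin\mathrm{bd}(2)$. If $|D|=4$, no vertex has three spouses, so the bi-directed part is a path or a cycle. A directed chord of the cycle would create an apex.

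Apart from the cycle, we thus have a path $1\;{*}\!\!\to2\leftrightarrow3\leftarrow\!\!{*}\;4$ and further directed edges. The edges $1\to3$ and $4\to2$ would create an apex, as would the pairs $\{1\to4,2\to4\}$ and $\{4\to1,3\to1\}$. Up to reflection, this leaves the four listed sets and $\{2\to4,3\to1\}$. The last is of path type with $k=2$ and $h=a=1$.

Now let $p\ge5$. Criticality gives the following property.

$(*)$ If $C\subseteq A\subsetneq V$, the set $C$ is connected by bi-directed edges, and $A\subseteq\mathrm{bd}(C)$, then some $h\in A$ *covers* $A$, meaning $A\subseteq\mathrm{bd}(h)$.

Let $b$ be childless, so that $b\in D$. Among the $v\in\{b\}\cup\mathrm{sp}(b)$ with $\mathrm{bd}(v)\supseteq\mathrm{bd}(b)$, choose one with maximal boundary. Since $v$ is not an apex, there is a vertex $a\notin\mathrm{bd}(v)$, and $a$ is not adjacent to $b$. Take a shortest path $a\;{*}\!\!\to v_1\leftrightarrow\dots\leftrightarrow v_k\leftrightarrow b$.

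*Case 1: the path contains every vertex.* Then $k\ge3$, there is no bi-directed chord, and $a\notin\mathrm{bd}(v_j)$ for $j\ge2$. By $(*)$, $V\setminus\{b\}$ is covered by $a$ or $v_1$, and $V\setminus\{a\}$ is covered by $b$ or $v_k$. If $b$ covers $V\setminus\{a\}$, the diagram is of path type. Otherwise $v_1\to v_k$, so $v_1$ cannot cover $V\setminus\{b\}$, and $a$ does. The reversed path then shows that the diagram is of path type.

*Case 2: the path omits a vertex.* Let $\mathcal T$ be the set of vertices whose boundary contains $a$ and $b$. It consists of spouses of $b$, does not contain $v$, and is nonempty by $(*)$. Let $w$ be its last element in a topological order.

We have $v\leftrightarrow w$. This is clear if $v=b$. Otherwise $w\in\mathrm{bd}(b)\subseteq\mathrm{bd}(v)$, and $v\in\mathrm{bd}(w)$ because only $w$ can cover $\{a,b,v,w\}$.

By the maximality of $\mathrm{bd}(v)$, there is a vertex $c\in\mathrm{bd}(v)\setminus\mathrm{bd}(w)$. By $(*)$, the set $\{a,c,v,w\}$ is covered, necessarily by $c$ or by $a$.

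* If $c$ covers it, then $c\leftrightarrow v$. Applying $(*)$ to $\{a,b,c,v\}$ gives $c\in\mathcal T$.
* If $a$ covers it, then $a\leftrightarrow w$. By $(*)$, a member of $\mathcal T$ covers $\{a,b,c,w\}$, and it can only be $c$.

In both cases $c\in\mathcal T$ and $w\in\mathrm{bd}(c)$. Since $c\notin\mathrm{bd}(w)$, we have $w\to c$, contradicting the choice of $w$. ∎

*Proof of Lemma 15.* We use two constructions.

**First construction.** This treats the edge sets $\emptyset$, $\{1\to4\}$ and $\{2\to4\}$, and the cycle $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow1$. Take $b=3$. The model of $H$ is then a DAG model on $\{1,2,4\}$. We parameterize it by regression coefficients $\alpha,\beta$ and residual variances $\tau_i$, so that
$$F_H=\sum_i\big(\log\tau_i+\|r_i\|^2/\tau_i\big).$$
Residuals not specified below are $r_i=y_i$. The coefficients will be affine in two coordinates $\xi_1,\xi_2$, and $r_i^0$ denotes $r_i$ at $\xi_1=\xi_2=0$. The remaining coordinates $\zeta_i$ are defined by $\tau_i=\|r_i^0\|^2(1+\delta^\mu\zeta_i)$. Power series points are admissible because the $\tau_i$ are nonzero.

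If $\|r_i\|^2/\|r_i^0\|^2=1+\delta^{2\mu}(q_i+O(\delta))$, then (a) holds with $Q=\sum_i(q_i+\zeta_i^2/2)$, provided this quadratic is strictly convex. Let $e_1,e_2,e_3$ be orthonormal. In all cases take $y_1=e_1$ and $y_4=e_2+\delta e_3$.

*The sets $\{1\to4\}$ and $\emptyset$.* Here $r_2=y_2-\alpha y_1$ and $r_4=y_4-\beta y_1$, and these span the regressors. Take $y_2=e_2$, $\alpha=\delta\xi_1$, $\beta=\delta\xi_2$ and $\mu=1$. Then $\sum q_i=\xi_1^2+\xi_2^2$, and
$$w_1=r_2=e_2+O(\delta),\qquad z=(r_4-w_1)/\delta=e_3+(\xi_1-\xi_2)e_1.$$
For the empty set, omit $\beta$ and $\xi_2$.

*The set $\{2\to4\}$.* Now $r_2=y_2-\alpha y_1$ and $r_4=y_4-\beta y_2$ span the regressors. Take $y_2=e_1+\delta e_2$, $\alpha=1+\delta^2\xi_1$, $\beta=\delta\xi_2$ and $\mu=1$. Then $\sum q_i=\xi_1^2+\xi_2^2-2\xi_2$, and
$$w_1=r_2/\delta=e_2-\delta\xi_1e_1,\qquad z=(r_4-w_1)/\delta=e_3+(\xi_1-\xi_2)e_1+O(\delta).$$

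*The four-cycle.* Here $r_1=y_1-\alpha y_2-\beta y_4$. The regressors are $Z_2=y_2/\tau_2-\alpha r_1/\tau_1$ and $Z_4=y_4/\tau_4-\beta r_1/\tau_1$. Take $y_2=e_2$, $\beta=\delta\xi_1$, $\alpha+\beta=\delta^2\xi_2$ and $\mu=2$. Then $\sum q_i=\xi_1^2+\xi_2^2$, and
$$w_1=\tau_2Z_2=e_2+\delta\xi_1e_1+O(\delta^2),\qquad z=(\tau_4Z_4-w_1)/\delta=e_3-2\xi_1e_1+O(\delta).$$

**Second construction.** In the remaining diagrams, $b$ will have a single spouse $s$, and a vertex $h\ne s$ will cover $V\setminus\{b\}$. Primes refer to the subgraph $H'$ induced by $V\setminus\{b,h\}$.

Parameterize $H$ by $\theta'$, the row $\rho$ of coefficients in the regression of $h$ on $H'$, and the residual variance $\tau_h$. With $\beta_h$ and $\omega_h$ the rows of edge parameters at $h$, we have
$$\rho=\beta_h+g(I-B'),\qquad g=\omega_h\Omega'^{-1}.$$
Fix a point $\theta_0'=(0,\Omega_0')$ with $\Omega'_0$ positive definite. Every vertex of $H'$ is a parent or a spouse of $h$, and principal submatrices of $\Omega_0'^{-1}$ are invertible. So these equations determine $(\beta_h,\omega_h)$ as rational functions of $(\theta',\rho)$ without a pole at $\theta_0'$.

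Choose data $Y'$ with $Y'Y'^t=\Omega_0'$, a unit vector $e$ orthogonal to them, and $y_h=\rho_0Y'+\delta e$. Use coordinates $\xi=(\xi',\xi'',\zeta)$ given by
$$\theta'=\theta_0'+\delta\xi',\qquad\rho=\rho_0+\delta^2\xi'',\qquad\tau_h=\delta^2(1+\delta\zeta).$$
Power series points are admissible by (2.3). The residual of $h$ is $r=\delta(e-\delta\xi''Y')$. The function $F_{H'}$ has a minimum at $\theta_0'$ with positive definite Hessian $\mathcal H$. Hence (a) holds with $\mu=1$ and
$$Q=\tfrac12\xi'^t\mathcal H\xi'+\|\xi''Y'\|^2+\tfrac12\zeta^2.$$

Suppose that $g_s$ vanishes at $(\theta_0',\rho_0)$ and that its differential $\lambda$ with respect to $\theta'$ is nonzero there. Block inversion of the error covariance matrix of $H$ gives
$$Z_s=Z_s'-g_sr/\tau_h=Z_s'(\theta_0')-\lambda(\xi')e+O(\delta).$$
So (b) holds if, in addition, $Z'_s(\theta_0')$ and the vectors $y_j(0)$, $j\in\mathrm{pa}(b)$, are linearly independent. It remains to choose $\Omega_0'$ and $\rho_0$.

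*The set $\{2\to4,4\to1\}$.* Take $b=1$, $s=2$, $h=3$ and $\Omega_0'=I$, and let $\rho_0$ have entries $\rho_2=0$ and $\rho_4=1$. Then $g_2=\rho_2+\rho_4\beta_{42}$ vanishes with nonzero differential. The vectors $Z_2'(\theta_0')=y_2$ and $y_4$ are independent.

*Path type.* Here $s=v_k$. Let $v$ be the successor of $h$ on the path, so that $v\ne s$. Give $\Omega_0'$ unit diagonal, the entry $0$ on $v_{k-1}\leftrightarrow v_k$, and the entry $1/3$ on the other bi-directed edges of $H'$. Define $\rho_0$ by giving the value one to the path edges at $h$ and zero to all other edges at $h$. The formula for the corner entry of the inverse of a tridiagonal matrix shows that
$$g_s=\omega_{hv}(\Omega'^{-1})_{vs}$$
equals $\omega_{v_{k-1}v_k}$ times a function that is nonzero at $(\theta_0',\rho_0)$. Thus $g_s$ vanishes there and $\lambda\ne0$. Finally, $Z_s'(\theta_0')=y_{v_k}$. The required independence is immediate if $h=a$. If $h=v_1$, it holds because $y_h(0)$ has coefficient one on $y_a$. ∎
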